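\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,dsfont}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{define}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathds{1}}
\newcommand{\eps}{\varepsilon}

\title{A short proof of the $L_1$- and $L_\infty$-gain conditions\\
for uncertain linear positive systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Briat's linear programming conditions for the stability and the $L_1$- and
$L_\infty$-gains of nominal and uncertain linear positive systems are derived
from one integral identity. The identity is normally used to prove that the
conditions are sufficient. Evaluated on finitely many test responses, it also
proves their necessity for nominal systems and for positive interconnections
with a stable positive LTI uncertainty of fixed static gain. No M-matrix
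theory, impulse-response gain formula, separation theorem or homotopy is
needed. For dynamic uncertainties, stability is understood in the $L_1$ sense
and sufficiency requires a sign condition on the loop, which is shown to entail
no loss when the plant is positive.
\end{abstract}

\section{Introduction}

Positive systems respond to nonnegative data with nonnegative states and outputs
\cite{Farina}. The $L_1$-norm of a nonnegative signal is a linear functional of
that signal, so their gains can be certified by linear programs
\cite{Briat,Ebihara,Rantzer}. Briat \cite{Briat} treats the nominal case in his
Lemmas 1 and 2, and then handles uncertainty by Integral Linear Constraints
(ILCs). His main results, Theorems 2--4, give sufficient conditions for robust
$L_1$ and $L_\infty$ performance. They also state that the $L_1$ condition is
exact for a positive LTI uncertainty with known static gain.

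Sufficiency for static uncertainties is a direct dissipativity argument
\cite{Willems,Haddad05}. The work lies in the converses and in the dynamic case.
The nominal converse has been obtained from Farkas' Lemma \cite{Ebihara} and,
in a non-strict variant, from a separating hyperplane \cite{Vladu}. The shortest
proof we know is Rantzer's \cite[Theorems 3--5]{Rantzer}; a similar one appears
in \cite{Briat}. It first computes the gain from the impulse response. It then
builds a certificate using the theorem that a Metzler matrix $A$ is Hurwitz iff
$-A^{-1}\ge0$, iff $\nu^TA<0$ for some $\nu>0$ \cite{Berman}.

For interconnections, \cite{Briat} eliminates the loop and applies the nominal
result. Dynamic uncertainties are treated there by observing that they satisfy
the same infinite-horizon ILCs as their static gains. Stability is deduced from
such ILCs by a homotopy in \cite[Theorem 5.1]{Khong}. Exact stability criteria
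go through the spectral radius of the static loop gain
\cite{Ebihara,Tanaka,Briat17}, and performance under delays is recovered by
closing a further, fictitious loop \cite[Theorem 15]{Briat17}.

The proof given here avoids all of these steps. We prescribe the slacks of all
but the last block of the linear program, which turns these blocks into a square
linear system. The dissipation identity, evaluated on one response per state and
one per input, shows that this system is solvable. It also shows that the
solution satisfies the remaining inequalities. The loop is never eliminated, so
the same few lines apply to a matrix, a delay or any stable positive convolution.

The identity is classical \cite{Willems,Haddad05}, as is the interpretation of a
storage function as a cost-to-go. Its use for sufficiency with static
uncertainties and the passage to $L_\infty$ by transposition are taken from
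\cite{Briat}. Nominal certificates containing a small parameter occur in
\cite{Briat,Rantzer}. What we have not found in these works is the use of the
identity for both the solvability and the signs of the whole certificate,
scalings included. The synthesis and relaxation results of \cite{Briat} are not
considered.

\textbf{Outline:} Section \ref{sec:prel} collects elementary facts. Section
\ref{sec:nom} presents the argument for nominal systems. Section \ref{sec:rob}
proves the main results and does not rely on Section \ref{sec:nom}. Section
\ref{sec:ex} contains examples.

\textbf{Notations:} Inequalities and absolute values are entrywise, $\one$ is a
column of ones of the appropriate size, and $e_i$ is the $i$th basis vector.
Signals are defined on $[0,\infty)$, with
$\|v\|_{L_1}=\int_0^\infty\|v(t)\|_1dt$ and
$\|v\|_{L_\infty}=\operatorname{ess\,sup}_t\|v(t)\|_\infty$. Gains are induced
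norms under zero initial conditions. A number $\gamma>0$ is fixed throughout.

\section{Preliminaries}\label{sec:prel}

Consider the system
\begin{equation}\label{eq:sys}
\dot x=Ax+Ew,\qquad z=Cx+Fw,\qquad x(0)=x_0,
\end{equation}
with $n$ states, $p$ inputs, $q$ outputs and transfer function
$\widehat h(s)=C(sI-A)^{-1}E+F$.

\begin{define}\label{def:pos}
System \eqref{eq:sys} is \emph{positive} if $E,C,F\ge0$ and $A$ is Metzler, that
is, $A+\alpha I\ge0$ for some real $\alpha$.
\end{define}

In this case $e^{At}=e^{-\alpha t}e^{(A+\alpha I)t}\ge0$ for $t\ge0$, so
nonnegative data give $x,z\ge0$.

For a linear system, a norm bound in terms of $\|x_0\|_1$ and the $L_1$-norms of
the inputs need only be proved for nonnegative data; compare
\cite[Lemma 2.3]{Khong}. Indeed, the data split into positive and negative parts
whose norms add up to the original norms. We use this without further mention.

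\begin{define}\label{def:test}
The $i$th \emph{free response} is the solution with $x_0=e_i$ and zero input.
The $j$th \emph{pulse response} is the solution with $x_0=0$ and input equal to
$e_j$ on $[0,1]$ and to zero afterwards.
\end{define}

\begin{proposition}\label{prop:tr}
Let $A$ be Hurwitz. The $L_\infty$-gain of the system $H$ with matrices
$(A,E,C,F)$ equals the $L_1$-gain of the transposed system $H^*$ with matrices
$(A^T,C^T,E^T,F^T)$.
\end{proposition}
\begin{IEEEproof}
By Fubini's theorem,
\[
\int_0^\tau v(\tau-t)^T(Hw)(t)\,dt=\int_0^\tau (H^*v)(\tau-t)^Tw(t)\,dt .
\]
Take the supremum over $\tau>0$, $\|v\|_{L_1}\le1$ and $\|w\|_{L_\infty}\le1$.
\end{IEEEproof}

\section{Stability and Performance of Nominal Systems}\label{sec:nom}

\subsection{The $L_1$-gain}

\begin{lemma}[Lemma 1 of \cite{Briat}]\label{lem:nom}
For a positive system \eqref{eq:sys}, these statements are equivalent:
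\begin{enumerate}
\item[i)] $A$ is Hurwitz and the $L_1$-gain is less than $\gamma$.
\item[ii)] $A$ is Hurwitz and $\one^T\widehat h(0)<\gamma\one^T$, where
$\widehat h(0)=F-CA^{-1}E$.
\item[iii)] There is $\lambda>0$ such that
\[
a^T:=-\lambda^TA-\one^TC>0,\qquad c^T:=\gamma\one^T-\lambda^TE-\one^TF>0 .
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For any $\lambda\in\mathbb R^n$, with $a,c$ defined as above, integrating
$\lambda^T\dot x$ gives
\begin{equation}\label{eq:id0}
\lambda^Tx(\tau)+\int_0^\tau\bigl(\one^Tz+a^Tx+c^Tw\bigr)dt
=\lambda^Tx_0+\gamma\int_0^\tau\one^Tw\,dt .
\end{equation}

\textbf{Proof of iii)$\Rightarrow$i).} For nonnegative data every term in
\eqref{eq:id0} is nonnegative. The free responses, whose states are the columns
of $e^{At}$, are therefore integrable, so $A$ is Hurwitz. For $x_0=0$ we get
$\|z\|_{L_1}\le(\gamma-\min_jc_j)\|w\|_{L_1}$.

\textbf{Proof of i)$\Rightarrow$ii)$\Rightarrow$iii).} Let $A$ be Hurwitz. For
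$\eps\ge0$, choose $\lambda$ so that $a=\eps\one$. As $\tau\to\infty$,
\eqref{eq:id0} yields
\begin{align*}
\lambda_i&=\|z\|_{L_1}+\eps\|x\|_{L_1}&&\text{on the $i$th free response,}\\
\gamma-c_j&=\|z\|_{L_1}+\eps\|x\|_{L_1}&&\text{on the $j$th pulse response.}
\end{align*}
At $\eps=0$ we have $\lambda^T=-\one^TCA^{-1}$, and the second line reads
$\one^T\widehat h(0)e_j=\|z\|_{L_1}$. The pulse has unit norm, so i) implies
ii). Under ii), the two lines give $\lambda>0$ and $c>0$ for small $\eps>0$.
\end{IEEEproof}

\subsection{The $L_\infty$-gain}

\begin{lemma}[Lemma 2 of \cite{Briat}]
For a positive system \eqref{eq:sys}, these statements are equivalent:
\begin{enumerate}
\item[i)] $A$ is Hurwitz and the $L_\infty$-gain is less than $\gamma$.
\item[ii)] $A$ is Hurwitz and $\widehat h(0)\one<\gamma\one$.
\item[iii)] There is $\lambda>0$ such that $A\lambda+E\one<0$ and
$C\lambda+F\one<\gamma\one$.
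\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Apply Lemma \ref{lem:nom} to $H^*$ and use Proposition \ref{prop:tr}.
\end{IEEEproof}

\section{Robust Stability and Performance}\label{sec:rob}

\subsection{Positive interconnections}

Consider the linear fractional representation
\begin{equation}\label{eq:lfr}
\begin{aligned}
\dot x&=Ax+E_0w_0+E_1w_1,\qquad x(0)=x_0,\\
z_0&=C_0x+F_{00}w_0+F_{01}w_1,\\
z_1&=C_1x+F_{10}w_0+F_{11}w_1,\\
w_0&=\Delta z_0+d,
\end{aligned}
\end{equation}
where $w_0(t),z_0(t)\in\mathbb R^{n_0}$. The first three lines form the
\emph{plant}. The uncertainty $\Delta$ is of one of two kinds.
\begin{itemize}
\item It is a matrix with $I-\Delta F_{00}$ invertible. In this case $d=0$.
\item It is a \emph{stable positive LTI operator},
$(\Delta z)(t)=\int_{[0,t]}D(d\theta)z(t-\theta)$, where $D$ is a matrix of
finite nonnegative measures. Its static gain is $\Delta_0=D([0,\infty))$. The
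signal $d\in L_1$ accounts for the response of $\Delta$ to its own initial
state.
\end{itemize}
The second kind includes constant delays and stable transfer functions with
nonnegative impulse response. For $z\ge0$, Tonelli's theorem gives
\begin{equation}\label{eq:mass}
\int_0^\tau\Delta z\,dt\le\Delta_0\int_0^\tau z\,dt,
\qquad\text{with equality if $\tau=\infty$ and $z\in L_1$.}
\end{equation}

\begin{define}
The interconnection \eqref{eq:lfr} is \emph{positive} if it has a unique locally
integrable solution for all $x_0$ and all $w_1,d\in L_1$, and if
$x,w_0,z_0,z_1\ge0$ whenever $x_0,w_1,d\ge0$.
\end{define}

Nonnegativity of these signals is the standing assumption of
\cite[Section V]{Briat}. We do not require the plant itself to be positive. This
matters for parametric uncertainty: in the polynomial example of \cite{Briat},
$E_0$ has negative entries.

\begin{define}\label{def:stab}
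The interconnection is \emph{stable} if, for some $\kappa$ and all data,
\[
\sup_{t\ge0}\|x(t)\|_1+\|x\|_{L_1}+\|w_0\|_{L_1}
\le\kappa\bigl(\|x_0\|_1+\|w_1\|_{L_1}+\|d\|_{L_1}\bigr).
\]
Its gains are those of the map $w_1\mapsto z_1$ with $x_0=0$ and $d=0$.
\end{define}

Stability makes $z_0$, $z_1$ and $\dot x$ integrable, and hence $x(t)\to0$. For
a finite-dimensional loop, with $\Delta$ a matrix or given by a Hurwitz
realization, this is ordinary asymptotic stability. For infinite-dimensional
$\Delta$, where \cite{Briat} does not specify a notion, it is the meaning we
adopt.

\subsection{The dissipation identity}

Given $\lambda\in\mathbb R^n$ and scalings
$\varphi_1,\varphi_2\in\mathbb R^{n_0}$, define the \emph{slacks} $a,b,c$ by
\begin{equation}\label{eq:slack}
\begin{aligned}
-a^T&=\lambda^TA+\varphi_1^TC_0+\one^TC_1,\\
-b^T&=\lambda^TE_0+\varphi_2^T+\varphi_1^TF_{00}+\one^TF_{10},\\
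-c^T&=\lambda^TE_1-\gamma\one^T+\varphi_1^TF_{01}+\one^TF_{11}.
\end{aligned}
\end{equation}
The strict inequalities in the linear programs of \cite{Briat} are exactly
$\lambda,a,b,c>0$. Multiply the three lines by $x$, $w_0$ and $w_1$, add them
and integrate. Along every solution this gives
\begin{equation}\label{eq:id}
\lambda^Tx(\tau)+\int_0^\tau\bigl(\one^Tz_1+a^Tx+b^Tw_0+c^Tw_1\bigr)dt+J(\tau)
=\lambda^Tx_0+\gamma\int_0^\tau\one^Tw_1\,dt,
\end{equation}
where $J(\tau):=\int_0^\tau(\varphi_1^Tz_0+\varphi_2^Tw_0)\,dt$ is the truncated
ILC integral.

\subsection{Main results}

\begin{theorem}[Theorem 2 of \cite{Briat}]\label{th:rob}
Let \eqref{eq:lfr}, closed with a matrix $\Delta(\delta)$, be positive for every
$\delta\in[0,1]^N$. Suppose that a vector $\lambda>0$ and polynomial scalings
$\varphi_1(\delta),\varphi_2(\delta)$ satisfy
\[
a,b,c>0,\qquad \varphi_1(\delta)^T+\varphi_2(\delta)^T\Delta(\delta)\ge0
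\]
for all such $\delta$. Then the interconnection is stable with $L_1$-gain less
than $\gamma$, uniformly in $\delta$.
\end{theorem}
\begin{IEEEproof}
By compactness, some $\eta\in(0,\gamma)$ is a lower bound for all entries of
$\lambda,a,b,c$. For nonnegative data, \eqref{eq:id} gives
\begin{equation}\label{eq:est}
\eta\|x(\tau)\|_1+\int_0^\tau\bigl(\|z_1\|_1+\eta\|x\|_1+\eta\|w_0\|_1\bigr)dt
\le\lambda^Tx_0+(\gamma-\eta)\|w_1\|_{L_1}-J(\tau).
\end{equation}
Since $J(\tau)=\int_0^\tau(\varphi_1^T+\varphi_2^T\Delta)z_0\,dt\ge0$ for every
$\tau$, both claims follow.
\end{IEEEproof}

The next theorem is the exactness result, where the simplification mainly lies.

\begin{theorem}[Theorem 3 of \cite{Briat}]\label{th:exact}
Let \eqref{eq:lfr} be positive when closed with a matrix $\Delta_0\ge0$. Then
statements i) and iii) below are equivalent.

Let, in addition, $\Delta$ be any one stable positive LTI operator with static
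gain $\Delta_0$ for which \eqref{eq:lfr} is positive. Then ii) implies i) and
iii), and all three are equivalent if
\begin{equation}\label{eq:sign}
E_0\ge0,\qquad F_{10}\ge0,\qquad (I-\Delta_0F_{00})^{-1}\ge0 .
\end{equation}
\begin{enumerate}
\item[i)] The interconnection with $\Delta_0$ is stable with $L_1$-gain less
than $\gamma$.
\item[ii)] The interconnection with $\Delta$ is stable with $L_1$-gain less than
$\gamma$.
\item[iii)] There are $\lambda>0$ and $\varphi_1,\varphi_2\in\mathbb R^{n_0}$
such that $a,b,c>0$ and $\varphi_1^T+\varphi_2^T\Delta_0=0$.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:sign} is not displayed in \cite{Briat}. Section
\ref{sec:hyp} shows that it loses nothing in the setting of that paper, and
Section \ref{sec:ex} shows that the equivalence can fail without it.

\begin{IEEEproof}
Put $\varphi_1^T=-\varphi_2^T\Delta_0$ throughout. The definitions of $J$ and
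$b$ become
\begin{gather}
J(\tau)=-\varphi_2^T\int_0^\tau(\Delta_0z_0-w_0)\,dt,\label{eq:J}\\
-\varphi_2^T=\bigl(b^T+\lambda^TE_0+\one^TF_{10}\bigr)(I-\Delta_0F_{00})^{-1}.
\label{eq:phi}
\end{gather}

\textbf{Proof of i)$\Rightarrow$iii) and ii)$\Rightarrow$iii).} Take the
responses of Definition \ref{def:test}, with input $w_1$ and $d=0$, of whichever
interconnection is assumed stable. They are nonnegative and integrable, and
$x(t)\to0$. By \eqref{eq:mass} and \eqref{eq:J}, $J(\infty)=0$. Hence, for
\emph{every} $(\lambda,\varphi_2)$, identity \eqref{eq:id} gives
\begin{align}
\lambda_i&=\|z_1\|_{L_1}+\int_0^\infty(a^Tx+b^Tw_0)\,dt
&&\text{on the $i$th free response,}\label{eq:free}\\
\gamma-c_j&=\|z_1\|_{L_1}+\int_0^\infty(a^Tx+b^Tw_0)\,dt
&&\text{on the $j$th pulse response.}\label{eq:pulse}
\end{align}
The responses do not depend on $(\lambda,\varphi_2)$. Thus $(a,b)$ determines
$\lambda$ by \eqref{eq:free}, and then $\varphi_2$ by \eqref{eq:phi}. The affine
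map $(\lambda,\varphi_2)\mapsto(a,b)$ of $\mathbb R^{n+n_0}$ into itself is
therefore injective, and so it is onto.

Choose $(\lambda,\varphi_2)$ with $a=\eps\one$ and $b=\eps\one$, where $\eps>0$.
By \eqref{eq:free}, $\lambda_i\ge\eps\|x\|_{L_1}>0$. Each of the finitely many
pulse responses has $\|z_1\|_{L_1}<\gamma$, so \eqref{eq:pulse} gives $c>0$ for
small $\eps$.

\textbf{Proof of iii)$\Rightarrow$i).} This is Theorem \ref{th:rob} with
constant uncertainty and scalings.

\textbf{Proof of iii)$\Rightarrow$ii).} By \eqref{eq:sign} and \eqref{eq:phi},
$\varphi_2\le0$. For nonnegative data, \eqref{eq:mass} and \eqref{eq:J} then
give $J(\tau)\ge-\|\varphi_2\|_\infty\|d\|_{L_1}$ for every $\tau$. Insert this
in \eqref{eq:est}, which used only $\lambda,a,b,c>0$ and the positivity of the
interconnection.
\end{IEEEproof}

\begin{remark}
The sign of $\varphi_2$ makes the ILC valid on every finite horizon, like a hard
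constraint in the sense of \cite{Megretski}. This is why no homotopy is needed.
In the other direction, stability is used only to know that the test responses
are integrable. Any stability notion lying between this property and Definition
\ref{def:stab} therefore gives the same theorem.
\end{remark}

\begin{theorem}[Theorem 4 of \cite{Briat}]\label{th:inf}
Let $H_\delta$ be the system $w_1\mapsto z_1$ obtained by closing \eqref{eq:lfr}
with a matrix $\Delta(\delta)$, $\delta\in[0,1]^N$. Suppose that $H_\delta^*$ is
represented by a positive interconnection of $\Delta(\delta)$ with the plant
\[
\begin{bmatrix}
A^T&\tilde E_0&C_1^T\\
\bar C_0&\bar F_{00}&\bar F_{01}\\
E_1^T&\tilde F_{10}&F_{11}^T
\end{bmatrix}.
\]
Suppose also that $\lambda>0$ and polynomial scalings satisfy, for all $\delta$,
\begin{align*}
A\lambda+\bar C_0^T\varphi_1(\delta)+E_1\one&<0,\\
\tilde E_0^T\lambda+\varphi_2(\delta)+\bar F_{00}^T\varphi_1(\delta)
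+\tilde F_{10}^T\one&<0,\\
C_1\lambda-\gamma\one+\bar F_{01}^T\varphi_1(\delta)+F_{11}\one&<0,\\
\varphi_1(\delta)^T+\varphi_2(\delta)^T\Delta(\delta)&\ge0.
\end{align*}
Then every $H_\delta$ is asymptotically stable with $L_\infty$-gain less than
$\gamma$.
\end{theorem}
\begin{IEEEproof}
These are the conditions of Theorem \ref{th:rob} for $H_\delta^*$, written as
columns. Transposition preserves the Hurwitz property, and Proposition
\ref{prop:tr} gives the gain.
\end{IEEEproof}

The transposes on $\bar C_0$ and $\bar F_{01}$ are required by the dimensions;
they are missing in the arXiv version of \cite{Briat}.

\subsection{On the hypotheses}\label{sec:hyp}

The proofs are complete at this point. This subsection only compares the
hypotheses of Theorem \ref{th:exact} with the setting of
\cite[Section V-A]{Briat}, in which the interconnected operators are positive.
If the plant is positive in the sense of Definition \ref{def:pos}, the first two
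conditions in \eqref{eq:sign} hold. The third is automatic when $F_{00}=0$. In
general, it guarantees the positivity of the interconnection, and it excludes no
case in which statement ii) is true.

\begin{proposition}\label{prop:hyp}
Let the plant be positive, let $\Delta$ be a stable positive LTI operator with
static gain $\Delta_0$, and put $G=\Delta_0F_{00}$.
\begin{enumerate}
\item[a)] If $I-G$ has a nonnegative inverse, the interconnection is positive.
\item[b)] If the interconnection is positive and stable, $I-G$ has a nonnegative
inverse.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
a) We use successive approximations, as in \cite[Theorem 3.1]{Khong}. System
\eqref{eq:lfr} amounts to $w_0=\mathcal Kw_0+f$, where
$\mathcal Kw=\Delta(F_{00}w+C_0e^{A\cdot}E_0*w)$ preserves nonnegativity, and
$f$ is locally integrable and is nonnegative for nonnegative data. The vector
$\nu^T=\one^T(I-G)^{-1}$ is positive and satisfies $\nu^TG<\nu^T$. Hence, for
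large real $s$,
\[
\nu^T\bigl(G+\Delta_0C_0(sI-A)^{-1}E_0\bigr)<\nu^T .
\]
By Tonelli's theorem, $\mathcal K$ is then a contraction for the norm
$\int_0^\tau e^{-st}\nu^T|w|\,dt$, for every $\tau$. The unique solution is
$w_0=\sum_{k\ge0}\mathcal K^kf$, which is nonnegative if $f$ is. Positivity of
the plant gives the signs of the other signals.

b) Take $x_0=0$, $w_1=0$ and $d\ge0$ with $\int_0^\infty d\,dt=\one$. By
\eqref{eq:mass}, $W=\int_0^\infty w_0\,dt\ge0$ satisfies $W\ge GW+\one$.
Iterating gives $\sum_kG^k\one\le W$. So $\sum_kG^k$ converges, and its sum is
$(I-G)^{-1}$.
\end{IEEEproof}

\begin{remark}
One may instead keep $\Delta$ initially at rest, that is, set $d=0$ in all the
definitions. For a positive plant, Theorem \ref{th:exact} then holds without
\eqref{eq:sign}. Only i)$\Rightarrow$ii) needs an argument.

Put $B=\Delta_0[\,C_0\ \ F_{01}\,]$. Positivity of the static interconnection
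gives $K:=(I-G)^{-1}B\ge0$. Iterating $K=B+GK$ shows that $S=\sum_kG^kB$
converges. Let $\Pi$ be the coordinate projection onto the indices of the
nonzero rows of $S$. From $S=B+GS$ we get $\Pi B=B$ and $\Pi G\Pi=G\Pi$. From
$G^mS\to0$ we get $(G\Pi)^m=G^m\Pi\to0$. Replacing $F_{00}$ by $F_{00}\Pi$
therefore enforces \eqref{eq:sign}.

The nonnegative measure $(I-\Pi)D[\,C_0\ \ F_{00}\Pi\ \ F_{01}\,]$ has total
mass zero. So the solutions of the modified loop with $d=0$ satisfy
$w_0=\Pi w_0$, and they solve the original loop. By uniqueness the two loops
have the same responses, both for $\Delta$ and for $\Delta_0$. It remains to
apply Theorem \ref{th:exact} to the modified loop.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Constant delay}

Let $\dot x(t)=Ax(t)+A_hx(t-h)+E_1w_1(t)$ and $z_1=C_1x$, with $A$ Metzler and
$A_h,E_1,C_1\ge0$. Here $E_0=A_h$, $C_0=\Delta_0=I$, all $F_{ij}$ vanish, and
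$d$ carries the initial history. Proposition \ref{prop:hyp} and Theorem
\ref{th:exact} recover the known fact that stability and the $L_1$-gain do not
depend on $h$ \cite{Haddad04,Briat17}. The certificate produced by the proof is
\[
\lambda^T=-(\one^TC_1+2\eps\one^T)(A+A_h)^{-1},\qquad
\varphi_1^T=-\varphi_2^T=\lambda^TA_h+\eps\one^T .
\]

\subsection{The sign condition cannot be omitted}

Both examples are scalar, with $\widehat\Delta(s)=1/(s+1)$, $\Delta_0=1$ and
$E_1=C_1=1$. Coefficients that are not mentioned are zero.

First let $A=4$, $E_0=-6$ and $C_0=1$. The static loop is $\dot x=-2x+w_1$ with
$w_0=z_0=x$, which is positive and stable. The dynamic loop has characteristic
polynomial $(s-1)(s-2)$. It is unstable, although its free response
$x=3e^{2t}-2e^t$, $w_0=e^{2t}-e^t$ is nonnegative.

Next let $A=-1$ and $F_{00}=2$. The plant is positive. The static loop has
$w_0=z_0=0$ and is positive and stable. In the dynamic loop the state $\xi$ of
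$\Delta$ obeys $\dot\xi=\xi$, so it diverges unless it starts at zero. Here
$(I-\Delta_0F_{00})^{-1}=-1$.

\section{Conclusion}

One identity proves both directions of the linear programming characterization
of the $L_1$-gain. Given a certificate, it bounds the trajectories. Given a
stable positive loop with a fixed LTI uncertainty, it expresses the storage
vector and the performance slack through integrals of test responses, from which
their signs can be read. The $L_\infty$ results follow by transposition.

\end{document}
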